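# Sharp Regret Bounds for Realizably Consistent Convex Ranking Losses of Bounded Order

Claude

*Autonomous unpublished manuscript*

**Abstract** A surrogate loss for ranking should yield the best ranking when the scoring function is unrestricted (calibration). It should also yield a perfect ranking when a linear model contains one (realizable consistency). We determine how close a realizably consistent loss can come to calibration when it is a sum of terms that each involve only $d$ of the $n$ scores. We consider binary relevance and losses that are convex and symmetric in the items. The error is the expected number of relevant items lost above a cutoff.

The best achievable error at the worst cutoff is $\Theta(n/d^2)$ for $2\le d\le c\sqrt n$, where $c$ is an absolute constant, and it tends to zero when $d/\sqrt n\to\infty$. If each term is itself convex and nonnegative, the best error at a given cutoff $k\le n/2$ is $\Theta(\min\{k,n/d\})$ for $2\le d\le cn$. When $dk/n\to0$, every loss of this second kind can have NDCG@$k$ tending to $0$ while the optimum is at least $1/2-o(1)$. For differentiable losses that never stop penalizing irrelevant items, zero error at all cutoffs requires $d=n$. The upper bounds come with explicit losses and surrogate regret bounds.

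**Keywords** Learning to rank; calibration; realizable consistency; surrogate regret bounds; listwise losses

## 1 Introduction

Most ranking systems score the items of a list and then sort them. The scoring function is trained with a convex surrogate loss, called pointwise, pairwise or listwise according to the number of scores in each of its terms [8]. This number determines how many items must be processed together during training. It is therefore important to know what is gained by increasing it.

The usual criterion for a surrogate is *calibration*: minimizing the surrogate risk over all measurable functions should maximize the ranking performance. Building on [5, 10, 21], Calauzènes, Usunier and Gallinari [7] showed that *order-preserving* losses are calibrated with all positional measures, such as the precision at rank $k$ and the Discounted Cumulative Gain (DCG). They obtained regret bounds of the same form for pointwise, pairwise and listwise losses. They also recommended replacing the classical pairwise loss, which is not calibrated, by an order-preserving pairwise loss. Calibration alone thus gives no reason to go beyond pairs.

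The classical pairwise loss, however, has a guarantee that its replacement lacks. If some linear scoring function ranks the data perfectly, then minimizing the classical loss over linear functions also ranks the data perfectly. Following [17], we call this property *realizable consistency*. Order-preserving losses such as the recommended one can lose almost all their precision on noiseless data with two features (Lemma 2.4).

In this paper, we keep realizable consistency and ask how much calibration can be retained with terms that involve $d$ scores. The terms may depend on the whole label vector in any way. We measure the failure of calibration by the *defect*: the largest expected number of relevant items that a minimizer of the surrogate risk loses above a cutoff. For symmetric convex losses and binary relevance, we obtain three results.

1. Suppose that every term is convex and nonnegative, as in pairwise losses and in listwise losses applied to sampled sublists. The optimal defect at cutoff $k\le n/2$ is then $\Theta(\min\{k,n/d\})$, for $d$ up to a constant fraction of $n$. When $dk\ll n$, the precision of a minimizer can be close to $0$ while the optimum is about $1/2$ or more.
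2. If only the sum has to be convex, cancellations between terms give a quadratic gain. The optimal defect at the worst cutoff is $\Theta(n/d^2)$, for $d$ up to a constant times $\sqrt n$. Any $d\gg\sqrt n$ allows a vanishing defect. The optimal loss is built from a polynomial kernel on the sphere.
3. For differentiable losses that never stop penalizing irrelevant items, a defect of exactly zero requires $d=n$. Omitting a single score from each term already rules it out.

These results bear on a problem left open in [7], the design of good surrogates for measures with a small cutoff. For realizably consistent sums of convex terms, a smaller cutoff requires larger terms, and the threshold is $d\asymp n/k$.

Section 2 gives the definitions and a summary of the bounds. Section 3 proves the lower bounds, and Section 4 treats exact calibration. Section 5 constructs the optimal losses and proves their regret bounds. Related work is discussed in Section 6. Three technical lemmas are proved in the appendix.

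## 2 Ranking Measures and Surrogate Losses of Bounded Order

*Notation* We write $[n]=\{1,\dots,n\}$, $\mathbf 1_A$ for the indicator vector of $A\subseteq[n]$, and $\mathbf e_i=\mathbf 1_{\{i\}}$. The restriction of $\mathbf s\in\mathbb R^n$ to $S$ is $\mathbf s_S$. Gradients and partial derivatives of losses are taken with respect to the scores.

### 2.1 Definitions and Examples

*Performance Measures* A *label* is the set $A\subseteq[n]$ of relevant items. It is *proper* if $0<|A|<n$. A *ranking* is a permutation $\sigma$, with $\sigma(p)$ the item at rank $p$. We write $\sigma\in\operatorname{argsort}(\mathbf s)$ if $s_{\sigma(1)}\ge\dots\ge s_{\sigma(n)}$.

For a distribution $\triangle$ over labels, let $U_i=\triangle(i\in A)$. A nonincreasing function $\phi:[n]\to\mathbb R_+$ defines a *positional measure*, whose expected value is $\sum_p\phi(p)U_{\sigma(p)}$. Prec@$k$ has $\phi(p)=\mathbf 1_{\{p\le k\}}/k$, and DCG@$k$ has $\phi(p)=\mathbf 1_{\{p\le k\}}/\log(1+p)$. NDCG@$k$ is DCG@$k$ divided by its maximum for the given label.

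*Surrogate Losses* Throughout, a *loss* is a function $\ell(A,\mathbf s)\in[0,\infty)$ that is convex in $\mathbf s\in\mathbb R^n$ and *symmetric*, that is, unchanged when the same permutation is applied to $A$ and $\mathbf s$. Its inner risk is $L(\triangle,\mathbf s)=\mathbb E_{A\sim\triangle}\,\ell(A,\mathbf s)$, with infimum $\underline L(\triangle)$.

For a distribution $P$ of pairs $(x,A)$ and a measurable scoring function $\mathbf f$, we denote the surrogate risk by $\mathcal L(P,\mathbf f)$ and the expected performance by $\mathcal R(P,\mathbf f)$, with ties broken at random. Their optimal values over all measurable $\mathbf f$ are $\underline{\mathcal L}(P)$ and $\overline{\mathcal R}(P)$.

**Definition 2.1 (Order)** *A loss has* order at most $d$ *if, for some real-valued functions $\lambda_S$,*
$$\ell(A,\mathbf s)=\sum_{S\subseteq[n],\,|S|\le d}\lambda_S(A,\mathbf s_S).$$
*It is* $d$-wise *if the terms $\lambda_S(A,\cdot)$ can be chosen convex and nonnegative.*

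We assume $2\le d\le n$. For a convex $\varphi\ge0$, the classical pairwise loss and the one recommended in [7] are both 2-wise. They are, respectively,
$$\sum_{i\in A}\sum_{j\notin A}\varphi(s_i-s_j)\qquad\text{and}\qquad\sum_{i\in A}\sum_{j\ne i}\varphi(s_i-s_j).\tag{1}$$

Let $\mathbf s^{T}$ be $\mathbf s$ with the coordinates outside $T$ set to zero. Möbius inversion gives
$$\ell=\sum_{S\subseteq[n]}\ell_S,\qquad \ell_S(A,\mathbf s)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\ell(A,\mathbf s^T).\tag{2}$$
This is the unique decomposition in which $\ell_S$ depends only on $\mathbf s_S$ and vanishes whenever one of these coordinates is zero. A loss has order at most $d$ if and only if $\ell_S=0$ for all $|S|>d$. In particular, this property is preserved under pointwise limits.

### 2.2 Calibration Defect and Realizable Consistency

**Definition 2.2 (Defect)** *A ranking $\sigma$ is* selected *by $(\ell,\triangle)$ if*
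$$\inf\{L(\triangle,\mathbf s):\sigma\in\operatorname{argsort}(\mathbf s)\}=\underline L(\triangle).$$
*The* defect *of $\ell$ at cutoff $k$ is*
$$\delta_k(\ell)=\sup\Big\{\max_{|I|=k}\sum_{i\in I}U_i-\sum_{p\le k}U_{\sigma(p)}\Big\},$$
*where the supremum is over all $\triangle$ and all $\sigma$ selected by $(\ell,\triangle)$. We set $\delta(\ell)=\max_k\delta_k(\ell)$.*

By continuity, a selected ranking is produced by a minimizing sequence of scores without ties, so the rule for breaking ties plays no role. Any regret bound for Prec@$k$ must leave an error of at least $\delta_k(\ell)/k$ as the surrogate regret tends to zero. This quantity corresponds to the level of consistency of [20]. The loss is calibrated with Prec@$k$ exactly when $\delta_k(\ell)=0$, and order-preserving in the sense of [7] exactly when $\delta(\ell)=0$.

We say that $\mathbf s$ *separates* $A$ if $s_i>s_j$ for all $i\in A$ and $j\notin A$.

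**Definition 2.3 (Realizable Consistency)** *A loss is* realizably consistent *if the following holds for every $P$ and every vector space $\mathcal F$ of scoring functions, one of which separates the label almost surely. Whenever $\mathbf f_m\in\mathcal F$ and $\mathcal L(P,\mathbf f_m)\to\inf_{\mathcal F}\mathcal L(P,\cdot)$, the probability that $\mathbf f_m(x)$ separates $A$ tends to one.*

Call $\ell$ *monotone* if, for every proper $A$,
$$\min_{i\in A}z_i\ge\max_{j\notin A}z_j\quad\Longrightarrow\quad\ell(A,\mathbf s+\mathbf z)\le\ell(A,\mathbf s)\ \text{ for all }\mathbf s.\tag{3}$$
Equivalently, $\ell(A,\cdot)$ is invariant under a common shift of the scores, nonincreasing in the relevant scores, and nondecreasing in the others.

**Lemma 2.4** *Let $\ell$ be a loss that is not monotone, let $1\le k\le n/2$ and let $0<\varepsilon<1/2$. There are a distribution on at most three instances and a space $\mathcal F$ of dimension at most two such that:*

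- *some function in $\mathcal F$ separates all the labels and has Prec@$k$ at least $1-\varepsilon$;*
- *some sequence minimizing the risk over $\mathcal F$ has Prec@$k$ at most $\varepsilon$.*

*In particular, every realizably consistent loss is monotone.*

The proof is in Appendix A.1. With a logistic or exponential $\varphi$, the first loss in (1) is realizably consistent. The second is not monotone for $n\ge3$, because it penalizes large differences between two relevant scores.

Our lower bounds use only monotonicity. Hence every loss of the stated type either obeys them or suffers the failure described in Lemma 2.4.

**Table 1** Defect of realizably consistent losses. $C_0$ is an absolute constant.

| Type of loss | Quantity | Lower bound for every loss | Achieved by an explicit loss |
|---|---|---|---|
| order at most $d$ | $\delta$ | $\frac14\lfloor n/(132d^2)\rfloor$ | $C_0\,(n/d^2+\sqrt n/d)$ |
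| $d$-wise | $\delta_k$, $k\le n/2$ | $\frac18\min\{k,\lfloor n/(2^{18}d)\rfloor\}$ | $\min\{k,n/d\}$ |

## 3 Lower Bounds on the Defect

All distributions in this section are supported on proper labels. The *type* of a loss is either "order at most $d$" or "$d$-wise". We first state two reductions, proved in Appendix A.2.

**Lemma 3.1** *Let $\ell$ be a monotone loss.*

1. *Partition $[n]$ into $N$ blocks of size $h$ and two possibly empty sets $V^+,V^-$. There is a monotone loss $\ell'$ on $N$ items, of the same type, with the following property. Let $\sigma'$ be selected by $(\ell',\triangle')$, and let $\triangle$ be the law of the union of $V^+$ with the blocks indexed by $A'\sim\triangle'$. Then $(\ell,\triangle)$ selects a ranking that lists $V^+$, then the blocks in the order $\sigma'$, then $V^-$.*
2. *There are differentiable monotone losses $\ell^{(m)}$, of the same type, with the following property. If, along a subsequence, $\sigma$ is selected by $(\ell^{(m)},\triangle_m)$ and $\triangle_m\to\triangle$, then $\sigma$ is selected by $(\ell,\triangle)$.*

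By the second claim and compactness, we may assume that $\ell$ is differentiable whenever we look for a pair $(\triangle,\sigma)$ satisfying a closed condition. For a differentiable monotone loss on $N$ items, gradients sum to zero, and symmetry gives
$$\nabla\ell(A,\mathbf 0)=-D_{|A|}\Big(\mathbf 1_A-\frac{|A|}{N}\mathbf 1\Big),\qquad D_{|A|}\ge0.\tag{4}$$
We write $\mathbf s(t)=t(\mathbf e_1+\mathbf e_2)$.

### 3.1 Losses of Order at Most $d$

**Theorem 3.2** *Every realizably consistent loss of order at most $d$ satisfies $\delta(\ell)\ge\frac14\lfloor n/(132d^2)\rfloor$.*

The idea is that a single irrelevant item has little influence on a loss of low order. A rare label can then lift this item to the top against a frequent label.

*Proof* Let $N=132d^2$. We show that every monotone loss of order at most $d$ on $N$ items selects, for some $\triangle$, a ranking $\sigma$ with
$$\max_iU_i-U_{\sigma(1)}\ge\tfrac14\qquad\text{or}\qquad U_{\sigma(N)}-\min_iU_i\ge\tfrac14.\tag{5}$$
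The theorem is trivial if $n<N$. Otherwise, Lemma 3.1 with $h=\lfloor n/N\rfloor$ and $V^+=\emptyset$ turns (5) into a defect of at least $h/4$ at cutoff $h$ or $(N-1)h$.

We may assume that $\ell$ is differentiable. We may also replace it by $\ell([N]\setminus A,-\mathbf s)$, which exchanges the two cases of (5).

Suppose that one of $D_1,D_{N-1}$ is at most a quarter of the other. By (4), $\mathbf 0$ minimizes the inner risk for a distribution on $\{1\}$ and $[N]\setminus\{1\}$ that gives one of them probability at least $4/5$. Every ranking is then selected, and (5) follows. We now exclude this case.

*Choice of a scale.* Let $f(t)=\ell(\{1\},\mathbf s(t))$ and $g(t)=\ell([N]\setminus\{1\},\mathbf s(t))$. These functions are convex and nonnegative, $f$ is nonincreasing, and $g$ is nondecreasing. The two inequalities
$$-f'(t)>\tfrac14g'(t),\qquad g'(-t)>-\tfrac14f'(-t)$$
hold at $t=0$. The first eventually fails, since $f'(t)\to0$ and $g'(t)\ge g'(0)>0$.

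Let $t>0$ be the first point at which one of them is an equality. The replacement above exchanges the two inequalities, so we may assume it is the first. Put $\alpha=-f'(t)=g'(t)/4>0$. Then $-f'(-t)\le4g'(-t)\le4g'(t)=16\alpha$, and therefore
$$f(-t)-f(t)\le32\alpha t.\tag{6}$$

*Influence of one item.* Let $q(a)$ be the value of $\ell(\{1\},\cdot)$ when $s_1=0$, exactly $a$ other scores equal $t$, and the remaining ones equal $-t$. A symmetric function of order at most $d$ on a discrete cube is a polynomial of degree at most $d$ in the number of high coordinates. So $q$ is such a polynomial, and it is nondecreasing on $\{0,\dots,N-1\}$.

Let $\Lambda=q(N-1)-q(0)$ and $M=\max_{[0,N-1]}|q'|$. On this real interval, $q$ oscillates by at most $\Lambda+M$. Markov's inequality for polynomials gives $M\le d^2(\Lambda+M)/(N-1)$, and hence $M\le\Lambda/130$.

Monotonicity gives $q(0)\le f(t)\le q(1)$ and $q(N-2)\le f(-t)$. With (6),
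$$128M\le\Lambda-2M\le q(N-2)-q(1)\le32\alpha t.$$
Let $\kappa=\partial_2\ell(\{1\},\mathbf s(t))\ge 0$. Convexity in $s_2$ gives $t\kappa\le q(1)-f(t)\le M$. Thus $\kappa\le\alpha/4$.

*The distribution.* Give the labels $\{1\}$, $\{2\}$ and $[N]\setminus\{1\}$ the probabilities $16/25$, $4/25$ and $5/25$. At $\mathbf s(t)$, the coordinates $3,\dots,N$ of $\nabla L$ are equal, and their sum is $(16\alpha+4\alpha-5\cdot4\alpha)/25=0$. The second coordinate is at most $(16\kappa-4(\alpha+\kappa))/25<0$. So $\nabla L$ is a positive multiple of $\mathbf e_1-\mathbf e_2$.

By convexity, no vector with $s_1\ge s_2$ has smaller risk than $\mathbf s(t)$. Since $\mathbf s(t)$ can be sorted with item 2 first, some ranking with $\sigma(1)\ne1$ is selected. Finally, $U_1=16/25$ and $U_j\le9/25$ for $j\ne1$, which gives (5). □

*Remark 1* The same example applies to the classical pairwise loss on lists of moderate length. Let $\varphi\ge0$ be convex, differentiable and nonincreasing, with $\varphi'(0)<0$, and let $n=102$. Choose $t>0$ with $\varphi'(t)=\varphi'(-t)/10$. Then $\alpha=10|\varphi'(-t)|\ge10\kappa$, and the last step applies with weights $100$, $10$ and $11$. The top item of a selected ranking is relevant with probability below $0.18$, while item 1 is relevant with probability above $0.82$.

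### 3.2 Sums of Convex Terms

For $d$-wise losses the defect is larger, and it occurs at every cutoff $k\le n/2$.

**Theorem 3.3** *Let $\ell$ be a realizably consistent $d$-wise loss.*

1. *If $0<\theta\le1/4$ and $n\ge434\,dk/\theta^4$, there is a distribution for which a selected ranking has expected Prec@$k$ and NDCG@$k$ at most $\theta$, while their optimal values are at least $(1-\theta)/2$.*
2. *For every $k\le n/2$, we have $\delta_k(\ell)\ge\frac18\min\{k,\lfloor n/(2^{18}d)\rfloor\}$.*

Both claims follow from the case of a single top position.

**Lemma 3.4** *Let $0<\theta\le1/4$, $b=\lceil216/\theta^4\rceil$ and $N=2db$. Every monotone $d$-wise loss on $N$ items selects, for some $\triangle$, a ranking $\sigma$ with $U_{\sigma(1)}\le\theta$ and $\max_iU_i\ge(1-\theta)/2$.*

*Proof* By Appendix A.2, we may assume that each term $\lambda_S$ is differentiable and satisfies (3), and that the family of terms is equivariant under permutations. Let $\varepsilon=\theta/3$. We consider three distributions and show that one of them works.

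*First distribution.* Suppose that $D_{N-b}\le\varepsilon D_b$, and take $|A|=b$. By (4), $\mathbf 0$ is a minimizer for a distribution on $A$ and its complement that gives $A$ probability at most $\varepsilon$. The lemma follows. So assume that $D_{N-b}>\varepsilon D_b$.

*Second distribution.* Give probability $1-3\varepsilon$ to $\{1\}$ and probability $\varepsilon$ to $\{2\}$. For each $m\in\{b,N-b\}$, spread probability $\varepsilon$ uniformly over the sets of size $m$ that contain 2 but not 1. Then $U_1=1-\theta$ and $U_j\le\theta$ for $j\ne1$.

For the sets of size $N-b$, the derivative of $t\mapsto\ell(A,\mathbf s(t))$ at $0$ is
$$D_{N-b}(1-2b/N)\ge D_{N-b}/2>0.\tag{7}$$
Hence $L(\triangle,\mathbf s(t))$ attains its minimum over $t\ge0$. Fix a minimizer $t$ and let $\mathbf g=\nabla L(\triangle,\mathbf s(t))$. Then $g_1+g_2\ge0$ and $t(g_1+g_2)=0$, and so $g_3=\dots=g_N\le0$.

If $g_2\le0$, every $\mathbf s$ whose largest coordinate is $s_1$ satisfies
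$$L(\triangle,\mathbf s)-L(\triangle,\mathbf s(t))\ge\sum_{j\ge2}(-g_j)(s_1-s_j)\ge0.$$
A ranking with $\sigma(1)\ne1$ is then selected, and we are done. So assume that $g_2>0$. At $t=0$, (4) would give $g_2\le D_1(1-\varepsilon(N-1))/N\le0$. Therefore $t>0$ and $g_1=-g_2<0$.

At $\mathbf s(t)$, let $\beta=-\partial_1\ell(\{1\},\cdot)$ and $\kappa=\partial_2\ell(\{1\},\cdot)$. Let $X$ and $Y$ be the values of $\partial_1\ell$ at this point for the above sets of sizes $b$ and $N-b$. All four numbers are nonnegative, and
$$0<g_2\le\kappa-\varepsilon\beta,\qquad 0>g_1\ge-\beta+\varepsilon(X+Y).$$
Also $Y\ge D_{N-b}/2$, by (7), convexity, and the sign of $\partial_2\ell$. Consequently,
$$\kappa>\varepsilon^2(X+Y),\qquad D_b\le2Y/\varepsilon.\tag{8}$$

*Two estimates.* Fix a set $T$ of size $b$ that contains 2 but not 1. Let $B=[N]\setminus(T\cup\{1\})$ and $\mathbf s'=t\mathbf 1_{T\cup\{1\}}$. We claim that
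$$\kappa':=\sum_{j\in T}\partial_j\ell(\{1\},\mathbf s')\ge\frac{b\kappa}2,\qquad K:=\partial_1\ell(T,\mathbf s')\le2X+D_b.\tag{9}$$

For the first estimate, write $\kappa=\sum_{S\ni2}\partial_2\lambda_S(\{1\},\mathbf s(t))$, a sum of nonnegative numbers. By symmetry, the sets $S$ containing a given $j\ge3$ contribute at most $(d-1)\kappa/(N-2)$. Those meeting $T\setminus\{2\}$ therefore contribute at most $\kappa/2$. The other terms have the same arguments at $\mathbf s'$ as at $\mathbf s(t)$. Hence $\partial_2\ell(\{1\},\mathbf s')\ge\kappa/2$, and the same holds for every $j\in T$.

For the second estimate, let $F=\sum_{S\ni1}\lambda_S(T,\cdot)$. Write $F[x,y,z]$ for its value when the scores are $x$ on item 1, $y$ on $T$ and $z$ on $B$. Convexity, averaging over the permutations of $T$, and monotonicity give
$$tX\ge F(\mathbf s(t))-F(t\mathbf e_2)\ge F[t,t/b,0]-F(\mathbf 0).$$
Shifting the scores, lowering the irrelevant ones, and using convexity twice, we obtain
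$$F[t,t/b,0]\ge F[t/2,0,-t]\ge F[0,0,-t]+\frac{tK}2\ge F(\mathbf 0)-t\sum_{j\in B}\partial_jF(\mathbf 0)+\frac{tK}2 .$$
At $\mathbf 0$, all the irrelevant items of a given term have the same partial derivative. Hence
$$\sum_{j\in B}\partial_jF(\mathbf 0)\le d\,\partial_1F(\mathbf 0)=\frac{db}{N}D_b=\frac{D_b}2 .$$
So $X\ge(K-D_b)/2$, which proves (9).

*Third distribution.* At $\mathbf s'$, the gradients for the labels $\{1\}$, $T$ and $B$ are constant on each of the three groups $\{1\},T,B$. Their sums over these groups are, respectively,
$$(-\kappa'-a,\ \kappa',\ a),\qquad(K,\ -K-a',\ a'),\qquad(\gamma,\ b\gamma,\ -(b+1)\gamma),$$
with $a,a',\gamma\ge0$. By convexity along the ray through $\mathbf s'$, the number $a'$ is at most its value at $\mathbf 0$, so $a'\le bD_b$.

If $\gamma=0$, then $\mathbf s'$ minimizes $\ell(B,\cdot)$, and the point mass at $B$ proves the lemma. Otherwise, give the three labels the weights $w$, $1$ and $u$, where
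$$w=\frac{K+a'/(b+1)}{\kappa'+ab/(b+1)},\qquad u=\frac{wa+a'}{(b+1)\gamma}.$$
The weighted sum of the gradients is zero, so $\mathbf s'$ is a minimizer for the normalized distribution. It can be sorted with item 1 first. By (8) and (9),
$$U_1\le w\le\frac{2X+2D_b}{b\kappa/2}\le\frac8{b\varepsilon^3}\le\theta .$$
One of $T$ and $B$ then has probability at least $(1-\theta)/2$. □

*Proof of Theorem 3.3* For the first claim, note that $N\le434d/\theta^4$. Apply Lemmas 3.1 and 3.4 with $h=k$ and $V^+=\emptyset$. Every label has at least $k$ elements, so both measures equal the probability that the top block is relevant.

For the second claim, take $\theta=1/4$, so that $N\le2^{17}d$. Let $h=\min\{k,\lfloor n/(2^{18}d)\rfloor\}$, which we may assume positive. Since $Nh\le n/2$, we can take $|V^+|=k-h$. The first $k$ ranks consist of $V^+$ and one block, and the selected ranking loses at least $h(3/8-1/4)=h/8$. □

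## 4 Exact Calibration

Section 5 shows that the defect can tend to zero with $d$ far below $n$. Making it exactly zero is a different matter. The next theorem holds for every $n\ge2$ and does not require the terms to be convex.

**Theorem 4.1** *Let $\ell$ be a differentiable, realizably consistent loss such that $\partial_j\ell(\{i\},\mathbf s)>0$ for all $j\ne i$ and all $\mathbf s$. If $\delta(\ell)=0$, then $\ell$ does not have order at most $n-1$.*

*Proof* Suppose that $\ell_{[n]}=0$ in (2). For $i\ne j$ and $B\subseteq[n]\setminus\{i,j\}$, write $B+i=B\cup\{i\}$ and define
$$E_{ij}(B)=\ell(B+i,\cdot)-\ell(B+j,\cdot),\qquad E^S_{ij}(B)=\ell_S(B+i,\cdot)-\ell_S(B+j,\cdot).$$

*Step 1: if $s_i=s_j$, then $c_B:=\partial_iE_{ij}(B)(\mathbf s)$ does not depend on $B$.* The matrix with rows $\nabla\ell(\{l\},\mathbf s)$, $l\in[n]$, has positive off-diagonal entries and zero row sums. It generates an irreducible Markov chain, so it has rank $n-1$ and a positive left null vector. Every vector with zero sum is thus a positive combination of its rows. It follows that $\mathbf s$ minimizes the inner risk for some $\triangle$ that gives positive probability to every proper label.

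By symmetry, $\nabla E_{ij}(B)(\mathbf s)=c_B(\mathbf e_i-\mathbf e_j)$. For small $\eta>0$, move the signed mass $\eta c_{B'}$ from $B+j$ to $B+i$, and the signed mass $\eta c_B$ from $B'+i$ to $B'+j$. The vector $\mathbf s$ remains a minimizer, while $U_i-U_j$ changes by $2\eta(c_{B'}-c_B)$. Since $\delta(\ell)=0$ and $s_i=s_j$, we have $U_i=U_j$ before and after the change. Hence $c_B=c_{B'}$.

*Step 2: the function $E_{ij}(B)$ does not depend on $B$.* We prove this for each $E^S_{ij}$ by downward induction on $|S|$. It holds for $S=[n]$ by assumption. Let $S\ne[n]$. If $i,j\notin S$, then $E^S_{ij}=0$ by symmetry.

Suppose that $i\in S$ and $j\notin S$; the opposite case is the same up to sign. Fix the common value $s_i=s_j$, and apply decomposition (2) in the other coordinates to the function $c_B$ of Step 1. Its component indexed by $S\setminus\{i\}$ is
$$\partial_iE^S_{ij}(B)+\partial_iE^{S+j}_{ij}(B).$$
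This component does not depend on $B$. By induction, neither does its second term. The first term involves only $\mathbf s_S$, which is arbitrary. Since $E_{ij}^S(B)$ vanishes at $s_i=0$, integration in $s_i$ proves the claim.

Finally, suppose that $i,j\in S$, and fix $l\notin S$. If $l\notin B$, then $E^S_{ij}(B)=E^S_{il}(B)-E^S_{jl}(B)$. If $B=B_0+l$ with $l\notin B_0$, then $E^S_{ij}(B)=E^S_{il}(B_0+j)-E^S_{jl}(B_0+i)$. By the previous case, both expressions are the same function, whatever $B$ is.

*Step 3: contradiction.* Let $t\ge0$ and $|T|=p$ with $0<p<n$. By Step 2 and symmetry, exchanging an element of $A\setminus T$ for an element of $T\setminus A$ lowers $\ell(A,t\mathbf 1_T)$ by an amount $\beta_p(t)$ that depends only on $p$ and $t$.

Let $|A|=m$. After $\min\{m,p\}-|A\cap T|$ exchanges, the label $A'$ contains $T$ or is contained in it. Then $0\le\ell(A',t\mathbf 1_T)\le\ell(A',\mathbf 0)$ by (3). The identity $\ell_{[n]}(A,t\mathbf 1)=0$ therefore implies that
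$$\sum_{p=1}^{n-1}(-1)^p\binom np\Big(\min\{m,p\}-\frac{mp}n\Big)\beta_p(t)$$
is bounded in $t$ for $0<m<n$. This sum is zero for $m=0$ and $m=n$. Its second difference in $m$, taken at $m=1$, equals $n\beta_1(t)$.

So $\beta_1(t)$ is bounded, and hence so is $\ell(\{1\},t\mathbf e_2)$. This contradicts convexity and $\partial_2\ell(\{1\},\mathbf 0)>0$. □

## 5 Surrogate Regret Bounds

We now construct losses that match the lower bounds. As in [7], let
$$C_\phi(2)=\Big(\sum_{p=1}^{\lfloor n/2\rfloor}\big(\phi(p)-\phi(n+1-p)\big)^2\Big)^{1/2}.$$

### 5.1 Regret Bounds for Two Families of Losses

**Theorem 5.1** *For all $2\le d\le n$, there are two smooth, realizably consistent losses, the* sampled *loss and the* spherical *loss, such that, for every positional measure, every $P$ and every $\mathbf f$,*
$$\overline{\mathcal R}(P)-\mathcal R(P,\mathbf f)\le2C_\phi(2)\sqrt{\mathcal L(P,\mathbf f)-\underline{\mathcal L}(P)}+\big(\phi(1)-\phi(n)\big)\,\omega.\tag{10}$$

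1. *The sampled loss is $d$-wise and has $\omega=n/d$. For $d=n$, it has $\omega=0$.*
2. *The spherical loss has order at most $d$ and has $\omega=C_0(n/d^2+\sqrt n/d)$, where $C_0$ is an absolute constant.*

Taking $\phi(p)=\mathbf 1_{\{p\le k\}}$ gives $\delta_k\le\omega$ for every $k$. Together with the trivial bound $\delta_k\le k$, this completes Table 1. Both losses satisfy the differentiability and positivity assumptions of Theorem 4.1.

### 5.2 A General Result to Derive Regret Bounds

Call a family of set functions $G_A:2^{[n]}\to\mathbb R_+$ *admissible* if:

1. each $G_A$ is submodular, and $G_{\pi A}(\pi T)=G_A(T)$ for every permutation $\pi$;
2. $G_A(T)=0$ exactly when $T\subseteq A$ or $A\subseteq T$;
3. the function $H_A(T)=G_A(T)+|A\cap T|$ satisfies $0\le H_A(T+j)-H_A(T)\le1$.

Let $\mathbf z=\mathbf s+\boldsymbol\xi$, where $\boldsymbol\xi$ is a standard Gaussian vector, and define
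$$\ell(A,\mathbf s)=\mathbb E\int_{-\infty}^{\infty}G_A(\{i:z_i>\tau\})\,d\tau.\tag{11}$$
The integral is the Lovász extension of $G_A$ at $\mathbf z$, which is convex because $G_A$ is submodular [18]. So $\ell$ is a smooth loss, invariant under common shifts. With $T_j=\{i:z_i>z_j\}$,
$$\nabla\ell(A,\mathbf s)=\boldsymbol\mu(A,\mathbf s)-\mathbf 1_A,\qquad\mu_j(A,\mathbf s)=\mathbb E\big[H_A(T_j+j)-H_A(T_j)\big].$$
Since $T_j$ is empty with positive probability, $\partial_j\ell(\{i\},\mathbf s)>0$ for $j\neq i$.

Let $A^{ij}$ be the image of $A$ under the transposition of $i$ and $j$.

**Lemma 5.2** *For an admissible family, the loss (11) is realizably consistent. It satisfies (10) provided that, for all $A$ and $\mathbf s$,*
$$\sum_{j=1}^n\max_{i\in[n]}\big[\mu_j(A^{ij},\mathbf s)-\mu_j(A,\mathbf s)\big]\le\omega.\tag{12}$$

*Proof* The loss is zero on labels that are not proper. By property 2, on proper labels it lies between two positive multiples of
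$$\mathbb E\Big(\max_{j\notin A}z_j-\min_{i\in A}z_i\Big)_+ .$$
If $\mathbf f$ separates the label almost surely, then $\mathcal L(P,t\mathbf f)\to0$ as $t\to\infty$, by dominated convergence. If $\mathbf s$ does not separate $A$, the displayed quantity is at least $\mathbb E(\xi_1-\xi_2)_+>0$. These two facts prove realizable consistency.

By submodularity, $\mu_j$ is nondecreasing in $s_j$ and nonincreasing in the other scores. As a function of $s_j$, it is the Gaussian convolution of a monotone function with values in $[0,1]$, so $\partial_j\mu_j\le1/2$. The Hessian of $\ell$ thus has zero row sums, nonpositive off-diagonal entries, and diagonal entries at most $1/2$. Its eigenvalues are at most $1$. With $\bar{\boldsymbol\mu}=\mathbb E_{A\sim\triangle}\,\boldsymbol\mu(A,\mathbf s)$, one gradient step gives
$$L(\triangle,\mathbf s)-\underline L(\triangle)\ge\tfrac12\|\bar{\boldsymbol\mu}-\mathbf U\|_2^2.\tag{13}$$

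Suppose that $s_i\le s_j$, and let $\mathbf s^{ij}$ be $\mathbf s$ with these two scores exchanged. Symmetry and the monotonicity of $\mu_j$ give
$$\mu_i(A,\mathbf s)=\mu_j(A^{ij},\mathbf s^{ij})\le\mu_j(A^{ij},\mathbf s).\tag{14}$$

Now let $\sigma\in\operatorname{argsort}(\mathbf s)$ and $\pi\in\operatorname{argsort}(\mathbf U)$. Fix $k$, and match the items $i$ that are in the top $k$ of $\pi$ only with the items $j$ that are in the top $k$ of $\sigma$ only. Each pair has $s_i\le s_j$. The terms of (12) are nonnegative, so (14) and (12) give
$$\sum_{p\le k}\big(\bar\mu_{\pi(p)}-\bar\mu_{\sigma(p)}\big)\le\omega .$$

Put $v_i=\phi(\pi^{-1}(i))-\phi(\sigma^{-1}(i))$. Summing the last inequality over $k<n$ with weights $\phi(k)-\phi(k+1)$ yields $\langle\bar{\boldsymbol\mu},\mathbf v\rangle\le(\phi(1)-\phi(n))\omega$. The rearrangement inequality gives $\|\mathbf v\|_2\le\sqrt2\,C_\phi(2)$. By (13), the regret of $\sigma$ is
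$$\langle\mathbf U,\mathbf v\rangle=\langle\mathbf U-\bar{\boldsymbol\mu},\mathbf v\rangle+\langle\bar{\boldsymbol\mu},\mathbf v\rangle\le2C_\phi(2)\sqrt{L(\triangle,\mathbf s)-\underline L(\triangle)}+(\phi(1)-\phi(n))\,\omega .$$
Since $\underline{\mathcal L}(P)$ is the integral of the optimal inner risks [23, Theorem 3.2], Jensen's inequality gives (10). □

### 5.3 The Sampled Loss

*Proof of Theorem 5.1, claim 1* Let $S$ be a uniform subset of $[n]$ of size $d$, and set
$$G_A(T)=\frac nd\,\mathbb E_S\min\big\{|S\cap(T\setminus A)|,\ |S\cap(A\setminus T)|\big\}.$$
Then $H_A(T)=\frac nd\,\mathbb E_S\min\{|S\cap T|,|S\cap A|\}$. Each $S$ contributes to $G_A$ a nonnegative submodular function of $S\cap T$, so the loss is $d$-wise. For $j\notin T$,
$$H_A(T+j)-H_A(T)=\Pr\big(|S\cap T|<|S\cap A|\ \big|\ j\in S\big).$$
Property 2 holds because $d\ge2$, so the family is admissible.

Since $|S\cap A^{ij}|\le|S\cap A|+1$, the $j$-th term of (12) is at most
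$$\Pr\big(|S\cap T_j|=|S\cap A|\ \big|\ j\in S\big).$$
For fixed $S$ and almost every $\mathbf z$, at most one $j\in S$ satisfies this equality. Each item belongs to $S$ with probability $d/n$, so the sum over $j$ is at most $n/d$. If $d=n$, then $H_{A^{ij}}=H_A$ and the sum in (12) is zero. □

### 5.4 The Spherical Loss

For $d=n$, the sampled loss uses the minimum of $|T\setminus A|$ and $|A\setminus T|$. Sampling approximates this minimum by a polynomial. We now use a better polynomial with the same shape properties.

Parametrize $[0,1]^2$ by $x=\sin^2(\alpha/2)$ and $y=\sin^2(\beta/2)$, with $\alpha,\beta\in[0,\pi]$, and put $\nu=\sin\frac{\alpha+\beta}2$.

**Lemma 5.3** *For each $d\ge2$, there are a polynomial $\Psi(x,y)$ of total degree at most $d$ and a random variable $\rho\in(0,\pi)$ with the following properties on $[0,1]^2$, where $\eta=\sin(\rho/2)$:*

1. *$\Psi=0$ if $xy=0$, and $\Psi>0$ otherwise;*
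2. *$\Psi_x,\Psi_y\in[0,1]$, $\ \Psi_{xx}\le0$, $\ \Psi_{yy}\le0$ and $\Psi_{xy}\ge0$;*
3. *$|\Psi_x+\Psi_y-1|\le\mathbb E\,w_\rho(x,y)$, where $w_\rho=\mathbf 1_{\{|\alpha-\beta|<\rho\}}\min\{1,\eta/\nu\}$;*
4. *$\mathbb E\,\eta^2\le C_1/d^2$ for an absolute constant $C_1$.*

The proof is in Appendix A.3. The polynomial $\Psi$ is the joint distribution function of the normalized heights of two nearby random points on a sphere, and $\rho$ is their distance.

*Proof of Theorem 5.1, claim 2* Set
$$G_A(T)=n\,\Psi(x_T,y_T),\qquad x_T=\frac{|T\setminus A|}n,\quad y_T=\frac{|A\setminus T|}n .$$
Adding an irrelevant item to $T$ changes $G_A$ by an average of $\Psi_x$. Adding a relevant item changes it by an average of $-\Psi_y$. As $T$ grows, $x_T$ increases and $y_T$ decreases, so both increments decrease. With properties 1 and 2, this shows that the family is admissible.

The function $G_A$ is a polynomial of degree at most $d$ in $\mathbf 1_T$, say $G_A(T)=\sum_{1\le|S|\le d}c_S\mathbf 1_{\{S\subseteq T\}}$. Its Lovász extension is $\sum_Sc_S\min_{i\in S}z_i$. The loss therefore has order at most $d$.

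It remains to prove (12). We have $H_A(T)=n\Psi(x_T,y_T)+|A|-ny_T$. Replacing $A$ by $A^{ij}$ moves $(x_T,y_T)$ by $(0,0)$ or by $\pm(1/n,1/n)$. Extend $w_\rho$ by zero outside the square. Property 3 gives
$$|H_{A^{ij}}(T)-H_A(T)|\le\mathbb E\,W_\rho(T),\qquad W_\rho(T)=n\int_{-1/n}^{1/n}w_\rho(x_T+u,y_T+u)\,du.$$
Almost surely, the sets $T_j$ and $T_j+j$ form a chain in which each set occurs at most twice. We show that, for every $\rho$ and every chain $\mathcal T$,
$$\sum_{T\in\mathcal T}W_\rho(T)\le17n\eta^2+3\sqrt n\,\eta.\tag{15}$$
Then (12) holds with $\omega=34n\,\mathbb E\eta^2+6\sqrt n\,\mathbb E\eta$, and property 4 concludes the proof.

*Sets with $|T|\ne|A|$.* Fix $u$. Consider the points $(x_T+u,y_T+u)$ at which $w_\rho>0$, and let $\nu_*$ be the largest value of $\nu$ among them.

Along the chain, $\alpha$ increases and $\beta$ decreases, and $|\alpha-\beta|<\rho$ at each of these points. So $(\alpha+\beta)/2$ varies by at most $\rho\le\pi\eta$ among them. Hence $\nu_*\le\nu+\pi\eta$, which gives $w_\rho\le(1+\pi)\eta/\nu_*$ at each point.

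Moreover, $|x-y|=\nu\,|\sin\frac{\alpha-\beta}2|\le\nu_*\eta$, and the numbers $n(x-y)=|T|-|A|$ are distinct nonzero integers. There are thus at most $2n\nu_*\eta$ points, and their total is at most $2(1+\pi)n\eta^2$. Integration over $u$ gives a contribution of at most $17n\eta^2$.

*The set with $|T|=|A|$.* Here $\alpha=\beta$, so $w_\rho\le\eta/\sin\alpha$, while $dx=\frac12\sin\alpha\,d\alpha$. If $x$ ranges over an interval of length at most $2/n$, then $\alpha$ ranges over an interval of some length $\ell_0$ with $(\ell_0/\pi)^2\le\sin^2(\ell_0/2)\le2/n$. Hence $W_\rho(T)\le n\eta\ell_0/2\le3\sqrt n\,\eta$. This proves (15). □

*Remark 2 (Graded Relevance)* For utilities $\mathbf v\in[0,1]^n$, define the template loss $\ell(\mathbf v,\mathbf s)=\int_0^1\ell(\{i:v_i>\tau\},\mathbf s)\,d\tau$. A uniform threshold $\tau$ produces a binary label with the same risk and the same expected utilities. Therefore (10) holds for every generalized positional measure of [7] whose utilities lie in $[0,1]$.

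## 6 Discussion and Related Work

*Non-Calibration of Pairwise Losses* Duchi, Mackey and Jordan [12] showed that many convex pairwise losses are not calibrated with the pairwise disagreement. Gao and Zhou [14] obtained such a result for binary label vectors, and Dembczyński et al. [11] showed that pointwise losses avoid it. These results concern losses of a prescribed form, and [5, 7] show that other pairwise losses are calibrated. The impossibility results of [6] cover all convex scoring losses, but concern measures that are not positional.

Our lower bounds apply to positional measures, at any order $d$, with any dependence of the terms on the labels. They also give the size of the error. In particular, reweighting the pairs symmetrically as a function of the label cannot repair the classical pairwise loss on long lists.

*Guarantees on Separable Data* Realizable consistency was introduced for multiclass classification by Long and Servedio [17] and studied further in [24]. The proof of Lemma 2.4 uses rare examples with large features, in the spirit of [16]. In ranking, guarantees under margin conditions appear in [9, 15]. Monotone retargeting [1] is motivated by the same concern: regression penalizes scores that are already correctly ordered.

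*Origin of the Tools* The combination of symmetrization with Markov's inequality in Theorem 3.2 is the classical method for bounding the degree of Boolean functions (see [19]). Smoothing a maximum by random perturbations is developed in [3]. For $d=n$, the sampled loss is a perturbed Fenchel–Young loss on the convex hull of the permutations of the label; related losses on a fixed polytope are analyzed in [4]. Polynomial kernels on the sphere give a similar $1/d^2$ rate in polynomial optimization [13], and the reflection argument in Appendix A.3 goes back to [2]. The matching of disjoint misordered pairs in Lemma 5.2, and the constant $C_\phi(2)$, come from [7].

*Training on Sublists* Long lists are often handled by applying a convex listwise loss to random sublists of size $d$. The resulting objective is $d$-wise. If it is to be realizably consistent, Theorems 3.3 and 5.1 show that $n/k$ is the critical sublist size for Prec@$k$. Far below this size, the worst-case precision collapses. Above it, the error can be kept below $n/(dk)$. The spherical loss shows that this threshold comes from the convexity of the individual terms, and not only from their size.

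*Limitations* The bounds are worst-case over label distributions, and the hard distributions have correlated labels. The constants in the general lower bounds are large and have not been optimized. Theorem 3.2 concerns the worst cutoff rather than a prescribed one. Non-convex objectives, and update rules that are not gradients of a convex loss, are outside our framework.

## 7 Conclusion

For symmetric convex losses, realizable consistency imposes a quantitative cost on limiting the number of scores that interact. The optimal defect is of order $n/d$ for sums of convex terms and of order $n/d^2$ in general, as long as these quantities exceed an absolute constant.

Three questions remain open. We do not know the optimal defect of general losses at a prescribed cutoff, nor its rate of decay for $\sqrt n\ll d<n$. We also do not know whether Theorem 4.1 holds without its differentiability and positivity assumptions.

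## A Proofs

We use the following fact [22, Section 8]. For a finite convex function, the directions in which it is nonincreasing from every point form a closed cone. In any other direction, it tends to $+\infty$ from every point.

### A.1 Proof of Lemma 2.4

The vectors that separate a proper label are dense in the cone appearing in (3). So there are a proper label $A_0$ and a vector $\mathbf z$ separating it such that $h(u)=\ell(A_0,u\mathbf z)\to\infty$ as $u\to\infty$.

Fix $A$ with $|A|=k$, and let $g(u)=\ell(A,u\mathbf 1_A)$. If $\inf_{u<0}g=\inf g$, a single instance with label $A$ and scores $u\mathbf 1_A$ proves the lemma.

Otherwise, $g(u)\to\infty$ as $u\to-\infty$, and there are $u_0,c>0$ such that $g\ge\inf g+c$ on $(-\infty,u_0]$. Rescale $\mathbf z$ so that $h\ge\inf h+c$ on $[u_0,\infty)$. Take three instances with probabilities $\varepsilon/2,\varepsilon/2,1-\varepsilon$ and labels $A_0,A,A$. Their scores are
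$$w_1\mathbf z,\qquad w_2\mathbf 1_A,\qquad\eta(w_1-w_2)\mathbf 1_A,$$
where $\mathbf w\in\mathbb R^2$ is the parameter and $\eta>0$ is small. The choice $\mathbf w=(2,1)$ separates all three labels. The risk is
$$\Phi(\mathbf w)+(1-\varepsilon)\,g\big(\eta(w_1-w_2)\big),\qquad\Phi(\mathbf w)=\tfrac\varepsilon2\big(h(w_1)+g(w_2)\big).$$

On the half-plane $w_1\ge w_2$, we have $\Phi\ge\inf\Phi+c\varepsilon/2$, and $\Phi$ tends to infinity at infinity. Fix $\mathbf w^0$ with $\Phi(\mathbf w^0)<\inf\Phi+c\varepsilon/4$. Outside a compact part of the half-plane, $\Phi$ exceeds $\Phi(\mathbf w^0)+g(0)+1$. On that compact part and at $\mathbf w^0$, the second term of the risk tends uniformly to $(1-\varepsilon)g(0)$ as $\eta\to0$.

For small $\eta$, the infimum of the risk over the half-plane therefore exceeds the risk at $\mathbf w^0$. Every minimizing sequence eventually has $w_1<w_2$. It then ranks the relevant items of the third instance last, and its Prec@$k$ is at most $\varepsilon$. □

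### A.2 Proof of Lemma 3.1

First let $\ell$ be monotone and $d$-wise. Each term lies between $0$ and $\ell$, so it is bounded along the directions in (3). By the fact above, each term satisfies (3). Averaging the decomposition over all permutations makes the family of terms equivariant. Both operations below can therefore be applied term by term.

*Claim 1.* For a proper $A'\subseteq[N]$, let $A$ be the union of $V^+$ and the blocks indexed by $A'$. For $\mathbf s'\in\mathbb R^N$, give the score $s'_i$ to every item of block $i$. Define $\ell'(A',\mathbf s')$ as the limit of $\ell(A,\cdot)$ when the scores of $V^+$ tend to $+\infty$ and those of $V^-$ tend to $-\infty$. Set $\ell'=0$ on the two labels that are not proper.

By monotonicity, the limit exists, is finite, and does not depend on how these scores diverge. It inherits convexity, symmetry, monotonicity and the type of $\ell$.

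For any $\mathbf s\in\mathbb R^n$, averaging the scores within each block does not increase $L(\triangle,\cdot)$, by symmetry and convexity. Passing to the limit does not increase it either. So $\underline L(\triangle)\ge\underline L'(\triangle')$. Conversely, if $\sigma'\in\operatorname{argsort}(\mathbf s')$, then $L'(\triangle',\mathbf s')$ is a limit of values $L(\triangle,\mathbf s)$ at vectors sorted by the stated ranking. That ranking is therefore selected.

*Claim 2.* Let $\ell^{(m)}(A,\mathbf s)=\mathbb E\,\ell(A,\mathbf s+\boldsymbol\zeta/m)$, where the $\zeta_i$ are independent with a common smooth, even, compactly supported density. This loss is smooth, monotone and of the same type. Moreover, $\ell^{(m)}\ge\ell$ and $\ell^{(m)}\to\ell$ pointwise.

Let $c_m$ be the maximum of $\triangle(A)/\triangle_m(A)$ over the support of $\triangle$, so that $c_m\to1$ along the subsequence. For every $\mathbf s^0$,
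$$\inf_{\mathbf s:\,\sigma\in\operatorname{argsort}(\mathbf s)}L(\triangle,\mathbf s)\le c_m\inf_{\mathbf s:\,\sigma\in\operatorname{argsort}(\mathbf s)}L^{(m)}(\triangle_m,\mathbf s)\le c_mL^{(m)}(\triangle_m,\mathbf s^0).$$
The right-hand side tends to $L(\triangle,\mathbf s^0)$, so $\sigma$ is selected by $(\ell,\triangle)$. □

### A.3 Proof of Lemma 5.3

Let $\chi$ be a polynomial that is nondecreasing on $[-1,1]$ and positive on $(-1,1]$, with $\int_{-1}^1\chi=2$. Let $(X,Y)$ be a pair of points of the unit sphere in $\mathbb R^3$, with density $\chi(\langle X,Y\rangle)$ with respect to the product of the uniform distributions. Both points are uniform. Their geodesic distance $\rho$ is independent of each of them, and $\cos\rho$ has density $\chi/2$.

The cap $\mathcal C_x$ of angular radius $\alpha$ around the north pole has normalized area $x=\sin^2(\alpha/2)$. Define
$$\Psi(x,y)=\Pr(X\in\mathcal C_x,\ Y\in\mathcal C_y).$$

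*Degree.* Put $u=1-2x$ and $v=1-2y$. The density $\Psi_{xy}$ is the average over $\psi\in[0,2\pi]$ of
$$\chi\big(uv+\sqrt{1-u^2}\sqrt{1-v^2}\cos\psi\big).$$
Odd powers of $\cos\psi$ average to zero. So $\Psi_{xy}$ is a nonnegative polynomial of degree at most $\deg\chi$ in each variable, and $\Psi$ has total degree at most $2\deg\chi+2$. Property 1 follows from the positivity of $\chi$.

*Property 2.* For $X$ at polar angle $\alpha$,
$$\Psi_x(x,y)=\int_{\mathcal C_y}\chi(\langle X,Y\rangle)\,dY\in[0,1].$$
Let $X'$ be farther from the pole than $X$. Let $Y\mapsto Y'$ be the reflection exchanging $X$ and $X'$, and let $\mathcal H$ be the hemisphere of points closer to $X$. It contains the pole. The difference between the integrals for $X$ and for $X'$ is
$$\int_{\mathcal H}\big(\chi(\langle X,Y\rangle)-\chi(\langle X',Y\rangle)\big)\big(\mathbf 1_{\mathcal C_y}(Y)-\mathbf 1_{\mathcal C_y}(Y')\big)\,dY .$$
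Both factors are nonnegative. Hence $\Psi_{xx}\le0$. The claims on $\Psi_y$ follow by symmetry.

*Property 3.* Consider the circle of radius $\rho$ around a point at polar angle $\alpha$, and let $p(\alpha,\beta)$ be the fraction of it that lies within angle $\beta$ of the pole. Then $\Psi_x=\mathbb E\,p(\alpha,\beta)$ and $\Psi_y=\mathbb E\,p(\beta,\alpha)$. It suffices to show that, for each $\rho$,
$$|p(\alpha,\beta)+p(\beta,\alpha)-1|\le w_\rho(x,y).$$

If $|\alpha-\beta|\ge\rho$, one fraction is $0$ and the other is $1$. If $|\alpha-\beta|<\rho$ and $\nu\le\eta$, then $w_\rho=1$ and there is nothing to prove.

In the remaining case, $|\alpha-\beta|<\rho<\alpha+\beta<2\pi-\rho$. There is then a spherical triangle with sides $\alpha,\beta,\rho$. Let $c$ be its angle opposite $\rho$, and let $a,b$ be the other two angles. The two fractions are $a/\pi$ and $b/\pi$. The angles of a spherical triangle satisfy $\pi-c<a+b<\pi+c$, so the left-hand side is at most $c/\pi\le\sin(c/2)$. The spherical law of cosines and a trigonometric identity give
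$$\eta^2=\sin^2\tfrac{\alpha-\beta}2+\sin\alpha\sin\beta\,\sin^2\tfrac c2,\qquad\nu^2=\sin^2\tfrac{\alpha-\beta}2+\sin\alpha\sin\beta .$$
Hence $\sin(c/2)\le\eta/\nu=w_\rho$.

*Property 4.* For $d\le3$, take $\chi=1$. For $d\ge4$, let $M=\lfloor(d+4)/8\rfloor$, and define the Fejér polynomial $F$, of degree $M-1$, by
$$F(\cos\gamma)=\frac{\sin^2(M\gamma/2)}{\sin^2(\gamma/2)} .$$
Take $\chi(u)$ proportional to $\int_{-1}^uF^4$. Then $2\deg\chi+2=8M-4\le d$. Integration by parts gives
$$\mathbb E\,\eta^2=\frac12\,\mathbb E(1-\cos\rho)=\frac{\int_{-1}^1(1-u)^2F(u)^4\,du}{4\int_{-1}^1(1-u)F(u)^4\,du}.$$

Substitute $u=\cos\gamma$. Since $F(\cos\gamma)\le\min\{M,\pi/\gamma\}^2$, the numerator is at most
$$\int_0^\pi\gamma^5\min\{M,\pi/\gamma\}^8\,d\gamma=O(M^2).$$
Since $F(\cos\gamma)\ge(2M/\pi)^2$ for $\gamma\le1/M$, the denominator is at least a constant times $M^8\int_0^{1/M}\gamma^3\,d\gamma=M^4/4$. Therefore $\mathbb E\,\eta^2=O(M^{-2})=O(d^{-2})$. □
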